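# The Center–Median Trade-off in the p-Facility Centdian Network Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $p$-facility centdian network problem asks for $p$ points that minimize a convex combination of the largest distance and the total distance to the users. Each objective alone can be approximated within a factor 2. We study the price of controlling both, for unweighted users and facilities anywhere on the network. Given a feasible radius $r$, compare with the least total distance of a solution of radius at most $r$. For every sufficiently small fixed $a>0$, a deterministic polynomial algorithm loses a factor $2+a$ in the radius and a factor $(1+O(a^{1/8}))/a$ in the total distance. For every $a\in(0,1)$, replacing the second factor by any constant below $1/a$ is NP-hard. When the coefficient of the combination is part of the input, the centdian is NP-hard to approximate within any factor below $1+\sqrt6/2\approx2.22$. Against solutions whose median term is at most $s$ times their center term, the best polynomial ratio is $2+(1+o(1))\sqrt{2s}$ as $s\to0$, unless P = NP.

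**Keywords:** Location, Centdian, Networks, Approximation algorithms.

## 1. Introduction

A public service is usually judged by two criteria. The median criterion measures its efficiency through the total distance to the users. The center criterion measures its equity through the distance to the worst served user. Halpern (1976) proposed to minimize a convex combination of the two, and called the solution a **centdian**.

With several facilities, the combination behaves differently from its two parts. Pérez-Brito, Moreno-Pérez and Rodríguez-Martín (1998) showed that the vertices and local centers, which suffice for each criterion, may contain no optimal 2-centdian. This corrected a claim of Hooker, Garfinkel and Chen (1991). The missing locations are the *extreme points*, which lie at the service radius from some user. Tamir, Pérez-Brito and Moreno-Pérez (1998) then solved the problem on trees in polynomial time for arbitrary $p$. On general networks it is NP-hard (see Chen, 2022). We ask whether the combination is also harder to approximate than its parts, and by how much.

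The $p$-center can be approximated within 2 (Hochbaum and Shmoys, 1985; Plesník, 1987), and this is best possible unless P = NP (Hsu and Nemhauser, 1979). The $p$-median can be approximated within $2+\varepsilon$ (Cohen-Addad et al., 2025), and recent preprints go below 2 (OpenAI, 2026; Buhai et al., 2026).

Less is known about the two criteria together. An $(\alpha,\beta)$-algorithm loses a factor $\alpha$ in the center objective and a factor $\beta$ in the median objective. For a finite set of candidate locations, Alamdari and Shmoys (2018) obtained $(4,8)$. Vakilian and Yalçıner (2022) obtained $(3,7.081+\varepsilon)$ for a variant with individual radii; Dabas, Khuller and Maiti (2026) review that line of work. Dai, Li and Peng (2025) obtained $(3,1+2/e+\varepsilon)$ in time exponential in $p$. The $(5+\varepsilon)$-approximation of Chakrabarty and Swamy (2019) for ordered medians covers the centdian objective. We know of no published polynomial algorithm with $\alpha<3$ and bounded $\beta$, and of no published lower bound above 2 for the centdian on networks.

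We prove that, for unweighted users and unless P = NP, the best median factor compatible with the center factor $2+a$ is
$$\frac{1+o(1)}{a}\qquad(a\to0).$$
So every center factor above 2 can be combined with a constant median factor, and the factor 2 itself cannot. We also prove that the centdian, with its coefficient given in the input, is strictly harder to approximate than either of its parts. When its center term dominates, we find the best ratio up to lower order terms.

The algorithm uses the filtering technique of Lin and Vitter (1992) and Charikar et al. (2002), and the packing argument of the $p$-center algorithms. The lower bound uses the hypergraphs of Dinur, Guruswami, Khot and Regev (2005). Incidence graphs of hypergraphs were used for the $p$-median by Anand and Lee (2024). The new ingredient in both directions is a count of the fractional facility mass within distance $(1+a)r$ of the chosen points.

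Section 2 formulates the problem. Section 3 builds the hard instances, and section 4 develops the count of fractional mass. Section 5 gives the algorithms and the results for the centdian. Section 6 contains the conclusions, and the appendix contains the technical proofs.

## 2. Formulation of the problem.

Let $N=(V,E)$ be a connected network with positive rational edge lengths. Let $P(N)$ be the set of its points, including the interior points of the edges, and let $d$ be the shortest path distance. The users form a set $U\subseteq V$. A **solution** is a nonempty set $X\subseteq P(N)$ with $|X|\le p$. For $0\le\lambda\le1$, put
$$f_c(X)=\max_{u\in U}d(X,u),\qquad f_m(X)=\sum_{u\in U}d(X,u),\qquad f_\lambda(X)=\lambda f_c(X)+(1-\lambda)f_m(X).$$
We assume $|U|>p$, since otherwise the problem is trivial. Then $f_c(X)$ is at least half the length of the shortest edge.

A radius $r$ is **feasible** if some solution has $f_c(X)\le r$. In that case, let
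$$M(r)=\min\{f_m(X): X \text{ is a solution with } f_c(X)\le r\}.$$
The function $M$ describes the efficient frontier of the two criteria.

- An **$(\alpha,\beta)$-algorithm** is a polynomial algorithm that, given a feasible $r$, returns a solution with $f_c(X)\le\alpha r$ and $f_m(X)\le\beta M(r)$. In the **vertex version**, both the output and the solutions defining $M(r)$ are restricted to $V$.
- For $s>0$, consider polynomial algorithms that, given $(N,U,p,\lambda)$, return $X$ with $f_\lambda(X)\le\rho f_\lambda(X^*)$ for every solution $X^*$ such that $(1-\lambda)f_m(X^*)\le s\lambda f_c(X^*)$. Let $\rho(s)$ be the infimum of the attainable values of $\rho$.

The parameters $a$, $\varepsilon$ and $s$ are fixed constants in all statements about running time.

For a fixed radius, the extreme points of Pérez-Brito et al. (1998) give a finite dominating set. Let
$$D(r)=V\cup\{x\in P(N): d(x,u)=r\text{ for some }u\in U\}.$$
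Each user contributes at most two points per edge.

**Proposition 1.** *For every feasible $r$, the value $M(r)$ is attained by a subset of $D(r)$.*

**Proof.** Take a solution of radius at most $r$, and allocate each user to a nearest facility. A facility outside $D(r)$ lies between two consecutive points of $D(r)$ on an edge. Its users stay within distance $r$ along this segment, and their total distance is concave on it. So the facility can be moved to one of the two ends at no cost. ◇

We call the points of $D(r)$ **sites**, and solve the linear program
$$\min\sum_{u,z}d(u,z)x_{uz}\quad\text{s.t.}\quad\sum_z x_{uz}=1,\quad 0\le x_{uz}\le y_z,\quad\sum_z y_z\le p,\quad x_{uz}=0\text{ if }d(u,z)>r .$$
Scale the lengths so that $r=1$. Split each site into at most $|U|+1$ copies so that $x_{uz}\in\{0,y_z\}$, and discard those with $y_z=0$. The **mass** of a set $Z$ of sites is $y(Z)=\sum_{z\in Z}y_z$. Each user $u$ now has a set $F_u=\{z:x_{uz}>0\}$ of mass 1, lying within distance 1 of $u$. Its fractional cost is
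$$C_u=\sum_{z\in F_u}y_z\,d(u,z),\qquad\text{and}\qquad\sum_{u\in U}C_u\le M(1).$$

## 3. The hard instances.

We start from a variant of the hardness of hypergraph vertex cover, proved in the appendix. Write $[q]=\{1,\dots,q\}$.

**Lemma 1.** *Fix an integer $q\ge2$ and $\delta>0$. Given a set $G$ of groups and a family of subsets of $G\times[q]$, called hyperedges, each with at most $q+2$ elements, it is NP-hard to distinguish the following cases.*

- *Yes: some map $\varphi:G\to[q]$ takes all values equally often, and every hyperedge contains an element $(g,\varphi(g))$.*
- *No: every set of at least $\delta q|G|$ elements contains a hyperedge.*

In the network built below, a facility placed at a hyperedge covers slightly more elements than a facility placed inside a group. In the No case the budget leaves no room for this difference, so almost no group receives a facility. We allow several scales $a_i$ because Theorem 4 needs them.

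**Proposition 2.** *Fix rationals $0<a_1<\dots<a_k<1$ and $\nu_1,\dots,\nu_k>0$ with $\sum\nu_i\le1$. Let $1/\eta\ge3$ be an integer. Given $(N,U,p)$ and an integer $\Lambda$, it is NP-hard to distinguish the following cases.*

- *Yes: some solution $X^*\subseteq V$ has $f_c(X^*)=1$ and $f_m(X^*)\le\Lambda(\sum_i\nu_ia_i+2\eta)$.*
- *No: every solution has $f_c(X)\ge2$. Moreover, for each $i$, $f_c(X)<2+a_i$ implies $f_m(X)\ge(1-2\eta)\Lambda(\nu_i+\dots+\nu_k)$.*

**Proof.** *The construction.* Put $J=1+\eta^{-2}$. Take disjoint copies of an instance of Lemma 1, of which $J^{i-1}$ form class $i$. Let $n_i$ be the number of groups of class $i$, and let $n=\sum n_i$. Then $n_1+\dots+n_{i-1}\le\eta^2n_i$.

The ratio $n/n_1$ is a constant, and $|G|$ can be enlarged by taking disjoint copies. So we can choose $\delta$, and a multiple $q$ of $1/\eta$, such that
$$\delta n+2n/q+2\le\eta^2n_1.\tag{1}$$
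Put $q'=(1-\eta)q$ and $p=(1-\eta)n+1$. The network has the following vertices.

- There is a hub $o$, which is not a user.
- There is an **element vertex** for each pair $(g,j)$ with $j\le q'$. These are not users.
- There is a **hyperedge user** for each hyperedge made up of element vertices only. It is joined to them by edges of length 1.
- Each group $g$ of class $i$ has $\Lambda\nu_i/n_i$ **group users**. Each is joined to the $q'$ element vertices of $g$ by edges of length $a_i$, and to $o$ by an edge of length 1.

Choose $\Lambda$, of polynomial size, so that these numbers are integers and there are at most $\eta\Lambda$ hyperedge users. Element vertices of different groups are at distance at least 2.

*The Yes case.* Open $o$ and the vertices $(g,\varphi(g))$ with $\varphi(g)\le q'$. These are $p$ points. The hyperedge users are at distance 1. In class $i$, a fraction $1-\eta$ of the group users are at distance $a_i$, and the others are at distance 1. This gives the stated bounds.

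*The No case.* Let $f_c(X)<2+a_i$, and consider only the classes $i,\dots,k$. A point **reaches** an element vertex of these classes if their distance is less than $1+a_i$. It **helps** a group of these classes if it is at distance less than 1 from one of its group users.

Every hyperedge user of these classes has a neighbor reached by $X$. Indeed, its nearest facility either lies on an incident edge or is joined to it through a neighbor. By Lemma 1, at most $\delta qn$ element vertices of these classes are unreached.

We claim that every point $x$ is of one of two kinds:

- (A) it reaches at most $q+2$ vertices and helps no group;
- (B) it reaches only vertices of one group, and helps no other group.

Points on the edges of lower classes reach nothing and help nothing, because their paths pass through $o$. A point on an edge incident to a group user is of kind (B), because its paths to other groups pass through $o$ or through a hyperedge user.

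It remains to consider $x$ on an edge $[u,z]$, where $u$ is a hyperedge user of class $j\ge i$. Let $t=d(u,x)$.

If $t\le a_j$, a path through $z$ to another element vertex has length at least $1-t+2a_j\ge1+a_i$. So $x$ reaches only neighbors of $u$. Every group user is at distance at least $1-t+a_j\ge1$, and $x$ is of kind (A).

If $t>a_j$, a path through $u$ to an element vertex has length at least $1+t>1+a_i$. So $x$ is of kind (B), for the group of $z$.

Let $b$ be the number of points of $X$ that help a group, and let $n^-=n_1+\dots+n_{i-1}$. Counting the reached vertices gives
$$bq'+(p-b)(q+2)\ge(n-n^-)q'-\delta qn .$$
Since $p(q+2)\le nq'+2n+q+2$ and $q+2-q'\ge\eta q$, inequality (1) gives
$$\eta b\le n^-+\delta n+2n/q+2\le2\eta^2n_i .$$
So in each class $j\ge i$, at most a fraction $2\eta$ of the groups are helped. The users of the other groups are at distance at least 1 from $X$. This proves the bound on $f_m$.

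Finally, suppose that $f_c(X)<2$. For each $x\in X$, mark the element vertices at distance less than 1. If $x$ is a hyperedge user, mark one of its neighbors instead. Each point marks vertices of at most one group, and every hyperedge user has a marked neighbor. Hence $pq'\ge nq'-\delta qn$. This gives $\eta n\le1+2\delta n$, which contradicts (1). ◇

**Theorem 1.** *Let $0<a<1$ and $\beta<1/a$. Unless P = NP, there is no $(2+a,\beta)$-algorithm, either on the whole network or in the vertex version.*

**Proof.** Use Proposition 2 with $k=1$ and $\nu_1=1$. Choose $a_1\in(a,1)$ and $\eta$ so that $\beta(a_1+2\eta)<1-2\eta$. In the Yes case, the algorithm with $r=1$ returns a solution with $f_c<2+a_1$ and $f_m<(1-2\eta)\Lambda$. In the No case there is no such solution. ◇

## 4. The protected mass.

Fix $a\in(0,1]$. A set $S\subseteq P(N)$ **protects** the sites within distance $1+a$ of it. Let $Z(S)$ be the set of these sites, and define the **deficit**
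$$\Delta(S)=|S|-y(Z(S)).$$
A user is within $2+a$ of $S$ as soon as one site of $F_u$ is protected. The deficit measures how far the protected mass falls short of paying for $S$. Any set of small deficit can be completed to a solution.

**Lemma 2.** *Let $\Delta(S)\le1/2$, and let $Q\subseteq U$. One can compute in polynomial time a solution $X\supseteq S$ with*
$$f_c(X)\le2+a\qquad\text{and}\qquad\sum_{u\in Q}d(X,u)\le\sum_{u\in Q}(1+a+12C_u).$$

**Proof.** Start with $Z=Z(S)$. While some user $u$ has $F_u\cap Z=\emptyset$, add $u$ to $S$ and add $F_u$ to $Z$. The inequality $|S|-y(Z)\le1/2$ is preserved, and $Z$ stays within $1+a$ of $S$. At the end, every user is within $2+a\le3$ of $S$.

Call $u\in Q$ remote if $d(S,u)>1+a+6C_u$. The ball of radius $6C_u$ around a remote user avoids $Z$. By Markov's inequality, it has mass at least $5/6$.

Scan the remote users by nondecreasing $C_u$, and select each one whose ball is disjoint from those already selected. Every remote user $u$ can then be assigned to a selected user within distance $12C_u$. If $k$ users are selected, then
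$$p\ge y(Z)+5k/6\ge|S|+k-(k/6+1/2).$$
So we can add to $S$ all the selected users except $\lfloor k/6+1/2\rfloor\le k/3$ of them. Leave out those with the fewest assigned users. This affects at most a third of the remote users, and each of them is within distance 3 of $S$. The remote users therefore cost at most $\sum(1+12C_u)$. Every other user of $Q$ costs at most $1+a+6C_u$. ◇

For a user with $C_u$ close to $a$ or larger, the bound of Lemma 2 is already at most about $C_u/a$. The difficulty lies with the remaining users, whose fractional cost may be arbitrarily small. For $0<\varepsilon\le1/2$, put
$$\theta=\frac{\varepsilon^2}{14},\qquad\kappa=\frac{\theta\varepsilon}{32},\qquad L=\frac1{\theta\kappa},\qquad K=\frac{43L}{\varepsilon^3}=O(\varepsilon^{-8}).$$

**Theorem 2.** *Let $0<a\le1/(4L)$ and $T=\{u\in U:C_u\le(1-\varepsilon)a\}$. One can compute in deterministic polynomial time a set $S$ with $\Delta(S)\le1/2$ and*
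$$\sum_{u\in T}\min\{d(S,u),3\}\le\Big(\frac{3\varepsilon}{a}+K\Big)\sum_{u\in T}C_u .$$

The full proof is in the appendix. Its plan is as follows.

We open a facility at each member of a well separated family of representatives of $T$. A deficit arises only where their sets $F_h$ overlap. Two representatives that share a site can be replaced by one point. Because their fractional costs are below $(1-\varepsilon)a$, a suitable point between them loses mass at most $1-\varepsilon$ while saving a whole facility. This is where the threshold $a$ and the interior points of the edges enter.

There is one obstruction. Many representatives may share sites with a single one, which can take part in only one replacement. We treat this case with a bipartite matching, followed by the removal of a small fraction of the representatives.

## 5. The algorithms.

**Algorithm PCD$(r,a,\varepsilon)$.**

**Step 1.** Compute $D(r)$, solve the linear program, and scale the lengths so that $r=1$.

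**Step 2.** Compute $T$ and the set $S$ of Theorem 2.

**Step 3.** Complete $S$ by Lemma 2, with $Q=U\setminus T$.

For $a\le1/(4L)$, the output satisfies $f_c(X)\le2+a$ and
$$f_m(X)\le(1+a)|Q|+12\sum_{u\in Q}C_u+\Big(\frac{3\varepsilon}a+K\Big)\sum_{u\in T}C_u.\tag{2}$$

**Theorem 3.** *For every sufficiently small $a>0$ there is a deterministic $\big(2+a,\,(1+O(a^{1/8}))/a\big)$-algorithm. Unless P = NP, the best median factor compatible with the center factor $2+a$ is $(1+o(1))/a$ as $a\to0$.*

**Proof.** Choose $\varepsilon=\Theta(a^{1/8})$ so that $K\le1/(2a)$. Then $a\le1/(4L)$, and for small $a$ we have $3\varepsilon/a+K\le1/a$. Every $u\in Q$ has $C_u>(1-\varepsilon)a$. So (2) gives
$$f_m(X)\le\Big(\frac{1+a}{(1-\varepsilon)a}+12\Big)\sum_{u\in U}C_u .$$
The lower bound is Theorem 1. ◇

A simpler form of the procedure works for all $a\le1$ and opens facilities only at sites and users. It is described in the appendix.

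**Proposition 3.** *For every $a\in(0,1]$ there is a deterministic $(2+a,\,5/a+O(1))$-algorithm, both on the whole network and in the vertex version.*

We now return to the centdian objective.

**Theorem 4.** *Let $\lambda$ be part of the input.*

1. *As $s\to0$, $\rho(s)\le2+(1+o(1))\sqrt{2s}$.*
2. *Unless P = NP, $\rho(s)\ge(2+\sqrt{2s})/(1+s)$ for $0<s<1/2$.*
3. *The $p$-facility centdian is NP-hard to approximate within any constant factor below $1+\sqrt6/2$.*

**Proof.** (1) Fix an integer $k\ge2$ and put $\varepsilon=1/k$. Let $A=\sqrt{2s}$, enlarging $s$ slightly to make $A$ rational. Let $s$ be so small that $A\le1/(4L)$.

Try all radii $r$ in a geometric progression of ratio $1+s$ that runs from half the shortest edge to the total length of $N$. For each radius with a feasible linear program, run PCD with $a=A/k,2A/k,\dots,A$. Return the best solution found.

Let $X^*$ be as in the definition of $\rho(s)$. One of the radii lies between $f_c(X^*)$ and $(1+s)f_c(X^*)$. Scale it to 1. Then $(1-\lambda)\sum_uC_u\le s\lambda$.

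Now average over the $k$ values of $a$. The average of $a$ is $(1+\varepsilon)A/2$. The average of $3\varepsilon/a$ is at most $3\varepsilon(1+\ln k)/A$. A user belongs to $Q$ for at most $kC_u/((1-\varepsilon)A)$ of the values. By (2), and since $K\ge12$, one of the outputs satisfies
$$\frac{f_\lambda(X)}{\lambda}\le2+\frac{(1+\varepsilon)A}{2}+\frac sA\Big(\frac{1+A}{1-\varepsilon}+3\varepsilon(1+\ln k)\Big)+Ks .$$
Here $s/A=A/2$, and $f_\lambda(X^*)\ge\lambda/(1+s)$. The ratio is therefore $2+A(1+O(k^{-1}\ln k))+O_k(s)$. Let $s\to0$ and then $k\to\infty$.

(2) Take a rational $A<\sqrt{2s}$. Apply Proposition 2 with $a_i=iA/k$ and $\nu_i=A/k$. Choose $\lambda=\Lambda/(\Lambda+1)$, so that $f_\lambda/\lambda=f_c+f_m/\Lambda$.

In the Yes case, $f_c(X^*)=1$ and
$$f_m(X^*)/\Lambda\le A^2(k+1)/(2k)+2\eta\le s$$
for large $k$ and small $\eta$.

In the No case, put $a_0=0$. If $2+a_{i-1}\le f_c(X)<2+a_i$, then
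$$f_\lambda(X)/\lambda\ge2+\frac{(i-1)A}k+(1-2\eta)\frac{(k-i+1)A}k\ge2+(1-2\eta)A.$$
The same bound holds if $f_c(X)\ge2+A$. Let $A\to\sqrt{2s}$ and $\eta\to0$.

(3) Take $\sqrt{2s}=\sqrt6-2$ in the reduction of part (2). ◇

## 6. Conclusions.

Pérez-Brito et al. (1998) found that combining the center and the median creates new optimal locations. We have shown that it also creates a new barrier to approximation. To first order as $a\to0$, the center factor $2+a$ costs a median factor $1/a$.

The match between the bounds is asymptotic, and the constants in the lower order terms are large. We do not determine the best median factor for a fixed $a$, nor the exact approximation threshold of the centdian without a restriction on $s$. In the vertex version, the leading constant is only shown to lie between 1 and 5. The algorithms do not cover a center objective with different weights for different users.

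## 7. Appendix.

### Proof of Lemma 1.

We use two results of Dinur et al. (2005), numbered as in arXiv:cs/0304026.

*Their Theorem 3.3.* Fix $\ell$ and $\gamma>0$. Consider systems with $\ell$ layers of variables, each layer having a label set of constant size. A constraint is a map $\pi$ from the labels of a variable $v$ to those of a variable $v'$ in a later layer. It requires the label of $v'$ to be the image of the label of $v$. It is NP-hard to distinguish systems in which all constraints can be satisfied from systems in which, between any two layers, at most a fraction $\gamma$ can be satisfied.

This holds for systems with the following density property. Given $\lceil2/\sigma\rceil$ layers, and a subset of density at least $\sigma$ in each, two of the subsets span at least a fraction $\sigma^2/4$ of the constraints between their layers.

*Their Lemma 2.5.* Let $\tau<(b-1)/b$ and $\sigma>0$. There is $t=t(\sigma,b,\tau)$ with the following property. A family of sets whose measure is at least $\sigma$, when labels are included independently with probability $\tau$, has $b$ members, not necessarily distinct, with fewer than $t$ common labels.

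The construction and its analysis follow theirs. The change is the arrangement of the elements into groups.

For each variable $v$ and each map $x$ from its labels to $[q]$, create a group $(v,x)$. Repeat the groups, uniformly within each layer, so that all layers have equally many. The element $((v,x),j)$ represents the set of labels $x^{-1}(j)$. A uniformly random element over $v$ represents a set that contains each label independently with probability $1/q$.

Consider a constraint $\pi$ from $v$ to $v'$. Take at most $q+1$ elements over $v$, and let $Y$ be the set of labels that they leave uncovered. Together with an element over $v'$ whose set contains $\pi(Y)$, they form a hyperedge.

If an assignment $\psi$ satisfies all constraints, put $\varphi(v,x)=x(\psi(v))$. This map takes all values equally often. In each hyperedge, either a set over $v$ contains $\psi(v)$, or the set over $v'$ contains $\pi(\psi(v))=\psi(v')$. So we are in the Yes case.

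Conversely, let $I$ be a set of elements of density at least $\delta$ that contains no hyperedge. Call $v$ good if $I$ has density at least $\delta/2$ over $v$. In at least $\delta\ell/4$ layers, the good variables have density at least $\delta/4$. Take $\ell\ge(4/\delta)\lceil8/\delta\rceil$. Then, for some two layers, a fraction at least $\delta^2/64$ of their constraints join good variables. We consider only these constraints.

Let $v$ be good and in the earlier layer. Apply Lemma 2.5 to the complements of the sets represented by $I$ over $v$, with $\tau=1-1/q$ and $b=q+1$. We obtain at most $q+1$ elements of $I$ that leave uncovered a set $Y_v$ of fewer than $t$ labels.

Fix a good $v'$ in the later layer, and consider the sets $\pi(Y_v)$ of its constraints. No element of $I$ over $v'$ represents a set containing one of them. In particular, they are nonempty. If $m$ of them are pairwise disjoint, then $I$ has density at most $(1-q^{-t})^m$ over $v'$. Fix $m$ so that this is less than $\delta/2$. A maximal disjoint subfamily then has a union of fewer than $mt$ labels, and this union meets all the sets.

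Label $v'$ at random from this union, and label $v$ at random from $Y_v$. Each constraint under consideration holds with probability at least $1/(mt^2)$. Both $m$ and $t$ depend only on $\delta$ and $q$. So if $\gamma<\delta^2/(64mt^2)$, such a set $I$ exists only when the system is satisfiable. ◇

### Proof of Theorem 2.

**Representatives.** Scan $T$ by nondecreasing $C_u$. Assign $u$ to an earlier representative within distance $2LC_u$, if there is one. Otherwise make $u$ a representative, assigned to itself. Let $H$ be the set of representatives, and let $W_h$ be the number of users assigned to $h$. Then
$$\Phi:=\sum_{h\in H}W_hC_h\le\sum_{u\in T}C_u .$$
Moving the users to their representatives costs at most $2L\sum_TC_u$. It remains to bound $\sum_hW_h\min\{d(S,h),3\}$, which we call the cost.

Distinct representatives satisfy $d(h,g)>2L\max\{C_h,C_g\}$. The **core** of $h$ consists of the sites of $F_h$ within distance $LC_h$ of $h$. The cores are disjoint, and the rest of $F_h$ has mass at most $1/L$.

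Let $n_z$ be the number of sets $F_h$, $h\in H$, that contain $z$. Call $z$ **shared** if $n_z\ge2$, and put
$$\Gamma=|H|-y\Big(\bigcup_{h\in H}F_h\Big)=\sum_{z\text{ shared}}y_z(n_z-1).$$
We have $\Delta(H)\le\Gamma$. If $\Gamma\le1/2$, return $S=H$. Assume from now on that $\Gamma>1/2$.

**Moves.** Let $\ell_h(x)$ be the mass of the sites of $F_h$ that the point $x$ does not protect. It is zero if $d(h,x)\le a$. For $d(h,x)<1+a$,
$$\ell_h(x)\le y\{z\in F_h:d(z,h)>1+a-d(h,x)\}\le\frac{C_h}{1+a-d(h,x)} .\tag{3}$$
Starting from $S=H$, we use three kinds of moves.

- **Merge** $h$ and $g$ at $x$: replace both by $x$. The gain is $1-\ell_h(x)-\ell_g(x)$, and the cost is $W_hd(h,x)+W_gd(g,x)$.
- **Absorb** $h$ into $g$: remove $h$ and keep $g$ in place. The gain is $1-\ell_h(g)$, and the cost is $W_hd(h,g)$.
- **Drop** $h$: remove it, at cost $3W_h$. The gain is the mass of $F_h$ that also lies in sets $F_g$ of representatives that are not dropped.

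Each representative takes part in at most one move, except that several may be absorbed into the same $g$. Each move saves one point. A site of $\bigcup F_h$ that ends up unprotected is either counted in some term $\ell_h$, or belongs only to dropped representatives. Hence
$$\Delta(S)\le\Gamma-(\text{sum of the gains}).\tag{4}$$

**Splitting the overlap.** Call a representative **busy** if the shared sites of its core have mass at least $\kappa$. Let $B$ be the set of busy representatives, so that $|B|\le\Gamma/\kappa$. For $h\notin B$, the shared sites of $F_h$ have mass at most $\kappa+1/L\le2\kappa$.

For each site $z$, list the representatives $h\notin B$ with $z\in F_h$, in any order. Every two consecutive members of the list form a **pair** of weight $y_z$. Let $Y_1$ be the total weight of the pairs.

Suppose that the list is nonempty and that $z$ lies in the core of a busy representative $g(z)$. Let $h(z)$ be the first member of the list, and put $\delta_z=d(g(z),z)$. Call $z$ **near** if
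$$C_{h(z)}+\delta_z\le(1-\varepsilon/2)a,$$
and **far** otherwise. Let $Y_2$ and $Y_3$ be the masses of the near and the far sites.

The number $n_z-1$ is at most the number of pairs at $z$, plus 1 if $z$ is near or far, plus the number of busy $h$ that have $z$ in $F_h$ but outside the core. The last terms contribute at most $|B|/L\le\theta\Gamma$ in total. Therefore
$$Y_1+Y_2+Y_3\ge(1-\theta)\Gamma .$$

**Case 1).** Let $Y:=Y_1+Y_2\ge\theta\Gamma$.

We attach a candidate move to each pair at a site $z$, and to each near site $z$. It has weight $y_z$ and gain at least $\varepsilon/2$. It leaves the busy representatives in place, and it displaces each other representative $h$ involved by at most $2d(h,z)$.

For a near site, write $h=h(z)$ and $g=g(z)$, and absorb $h$ into $g$. We have $d(h,g)\le1+\delta_z$ and $a-\delta_z\ge C_h+\varepsilon a/2$. So (3) gives
$$\ell_h(g)\le C_h/(a-\delta_z)\le1-\varepsilon/2 .$$
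Also $\delta_z\le LC_g<d(h,g)/2$, so $d(h,g)\le2d(h,z)$.

For a pair $h,g$ at $z$, name them so that $d(g,z)\le d(h,z)$. If $d(g,z)\le a$, merge them at $z$. Then $\ell_g(z)=0$ and $\ell_h(z)\le C_h/a\le1-\varepsilon$.

Otherwise, for $t\in[-a,a]$, let $x_t$ be the point at distance $|t|$ from $z$ on a shortest path to $g$ if $t\ge0$, and to $h$ if $t<0$. Then $d(h,x_t)\le1+t$ and $d(g,x_t)\le1-t$. Hence
$$\ell_h(x_t)+\ell_g(x_t)\le y\{z'\in F_h:d(z',h)>a-t\}+y\{z'\in F_g:d(z',g)>a+t\}.$$
The right side is a step function of $t$ with polynomially many steps. Its average over $[-a,a]$ is at most $(C_h+C_g)/(2a)\le1-\varepsilon$. Merge at a point $x_t$ that minimizes it. The displacement bound holds because $|t|\le a<d(g,z)\le d(h,z)$.

Each site yields at most two candidates involving a given $h\notin B$. This has two consequences. First, the sum over all candidates of weight times cost is at most $4\Phi$. Second, the candidates that share a non-busy representative with a given candidate have total weight at most $8\kappa$.

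By Markov's inequality, the candidates of cost at most $8\Phi/Y$ have weight at least $Y/2$. Choose a maximal family of them in which no two share a non-busy representative. It has at least $Y/(16\kappa)\ge2\Gamma/\varepsilon$ members. Perform $\lceil2\Gamma/\varepsilon\rceil\le3\Gamma/\varepsilon$ of these moves. By (4), the deficit is at most 0. The cost is at most $24\Phi/(\varepsilon\theta)$.

**Case 2).** Let $Y_1+Y_2<\theta\Gamma$, so that $Y_3\ge(1-2\theta)\Gamma$.

For $g\in B$, let $m_g\le1$ be the mass of the far sites with $g(z)=g$. Put $B'=\{g\in B:m_g\ge\theta\kappa\}$. The other busy representatives account for mass at most $\theta\kappa|B|\le\theta\Gamma$. Thus $\sum_{B'}m_g\ge(1-3\theta)\Gamma$, and
$$\Gamma\le\sum_{g\in B'}m_g+4\theta|B'| .\tag{5}$$
From now on we consider only far sites with $g(z)\in B'$.

For such a site, write $h=h(z)$ and $g=g(z)$. Let $x_z$ lie on a shortest path from $z$ to $h$, at distance $\min\{a/\theta,d(z,h)\}$ from $z$. By (3), $\ell_h(x_z)\le\theta$. Also $d(g,x_z)\le La+a/\theta\le1/2$, so $\ell_g(x_z)\le2a\le\theta$. Merging $h$ and $g$ at $x_z$ therefore gains at least $1-2\theta$.

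Since $z$ is far and $C_h\le(1-\varepsilon)a$, we have $\delta_z\ge\varepsilon a/2$. So this merge costs at most
$$W_hd(h,z)+W_g(\delta_z+a/\theta)\le\frac3{\varepsilon\theta}\big(W_hd(h,z)+W_g\delta_z\big).$$

Regard each site $z$ as an edge between $g(z)$ and $h(z)$, with value $y_z/m_{g(z)}$. The values at each $g\in B'$ sum to 1. The values at each $h\notin B$ sum to at most $(1/L)/(\theta\kappa)=1$, because these sites lie outside the core of $h$.

The bipartite matching polytope is integral. So a minimum cost matching covering $B'$ exists, and it costs at most $3L\Phi/(\varepsilon\theta)$. Perform its merges. By (4) and (5), the deficit is now at most
$$\Delta_1:=\sum_{g\in B'}(m_g-1)+6\theta|B'| .$$

We remove the remaining deficit by dropping unmatched representatives outside $B$. Let $s_h\le1/L$ be the mass of the sites under consideration with $h(z)=h$. Dropping $h$ gains at least $s_h$, because busy representatives are never dropped.

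For each $g\in B'$, the definition of a far site gives
$$\sum_{z:\,g(z)=g}y_z\frac{C_{h(z)}}a\ \ge\ \Big(1-\frac\varepsilon2\Big)m_g-\frac{C_g}a\ \ge\ m_g-1+\frac\varepsilon2 .$$
Summing over $g$ gives a lower bound on $\sum_hs_hC_h/a$. The $|B'|$ matched representatives outside $B$ contribute at most $|B'|/L\le\theta|B'|$ to this sum.

Put $\xi_h=\varepsilon C_h/a\in[0,1]$ for the unmatched $h\notin B$. Using $m_g\le1$ and $\varepsilon^2/2=7\theta$, we obtain
$$\sum_h\xi_hs_h\ \ge\ \varepsilon\sum_{g\in B'}(m_g-1)+\varepsilon\Big(\frac\varepsilon2-\theta\Big)|B'|\ \ge\ \Delta_1 .$$
So the linear program
$$\min\Big\{\sum_h3W_h\xi_h:\ \sum_h\xi_hs_h\ge\Delta_1,\ 0\le\xi_h\le1\Big\}$$
has value at most $3\varepsilon\Phi/a$. A basic optimal solution has at most one fractional variable. Drop the representatives whose variable equals 1. The deficit is then at most $1/L\le1/2$.

In both cases the cost is at most $(3\varepsilon/a+3L/(\varepsilon\theta))\Phi$. Since $2L+3L/(\varepsilon\theta)\le K$, the theorem follows. ◇

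### Proof of Proposition 3.

For the vertex version, take $V$ as the set of sites. Repeat the preceding proof with the constants given by $\varepsilon=1/2$, and with three changes:

- take $T=\{u:C_u\le a/5\}$;
- call $z$ near if $\delta_z\le a/2$, and far otherwise;
- perform every merge at the site $z$ itself.

By (3), every merge and every absorption gains at least $3/5$, for any $a\le1$. The cost bounds remain valid, so Case 1 is unchanged.

In Case 2, Markov's inequality gives $m_g\le2/5$. By (5), the deficit after the matching is at most $(2/5+4\theta-3/5)|B'|\le0$, and no drop is needed.

The users of $T$ therefore cost $O(1)\sum_TC_u$. By Lemma 2, the others cost at most $(5(1+a)/a+12)\sum_{U\setminus T}C_u$. All facilities are placed at sites or users. ◇
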